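# Exact limits for consensus under time-dependent unidirectional communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau proved that $n$ averaging agents reach consensus if their directed communication graphs are connected across all intervals of a fixed length. He also gave an example in which adding arcs destroys consensus. We determine how fast the intervals may grow and when extra arcs can do harm.

For $n\ge3$, linear averaging with given positive weight bounds, and nondecreasing $T$, connectivity across every interval $[t,t+T(t))$ guarantees consensus if and only if $\sum_t T(t)^{-1}\Lambda^{-T(t)}=\infty$. The constant $\Lambda$ is explicit. With unit weights it is $(n-1)!$ for Moreau's notion of connectivity and $\sqrt{\lfloor n/2\rfloor!\,\lceil n/2\rceil!}$ for strong connectivity.

Next, let $\sigma(t)$ be the longest time, counted from $t$, for which some two agents have no common source of information. Consensus survives every addition of arcs, for all of Moreau's nonlinear rules, if and only if $\liminf\sigma(t)<\infty$. For all linear rules with weights bounded above and away from zero, the exact condition is $\sum_t\varepsilon^{\sigma(t)}=\infty$ for every $\varepsilon\in(0,1)$.

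**Keywords:** multi-agent systems, consensus, unidirectional communication, convergence time, stochastic matrices.

## 1 Introduction

Many models of synchronization, swarming and distributed decision making let each agent move to an average of the states it receives. Whether the agents eventually agree depends on how their communication graph changes with time.

Moreau [1], extending [2], proved agreement for a large class of rules under one hypothesis: across every interval of a fixed length, some agent is connected to all others. He showed by a three-agent example that the bound on the length cannot simply be dropped. That example is obtained by adding arcs to a convergent system, so more communication can destroy convergence. Two questions remain. How fast may the intervals grow? And which communication patterns can be spoiled by extra arcs?

The known answers are sufficient conditions and isolated examples. Hajnal [4] derived convergence from a divergent series of contraction estimates, each obtained over an interval in which every two agents share a source. Such intervals are produced by the graph arguments of [5, 6]. If all nonzero averaging coefficients are at least $\alpha$, these give a contraction factor $1-\alpha^{(n-1)T}$ over $n-1$ connected intervals of length $T$. Slow logarithmic growth of $T$ is therefore harmless. Sufficient conditions allowing unbounded intervals also appear in [7, 8]. In the other direction, [3] contains another three-agent counterexample and [9] gives exponential lower bounds on convergence time. We know of no earlier matching criterion for either question.

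We answer both. Theorem 1 is an exact series test for the growth of the intervals in the linear model. Its proof also determines the worst-case convergence time for intervals of fixed length, up to a factor independent of that length. Theorem 2 decides, for each individual graph sequence, whether extra arcs can prevent agreement. It shows that Hajnal's sufficient condition becomes necessary once extra arcs are allowed.

Section 2 illustrates the results for unit weights. Sections 3 and 4 introduce the model and the limit polytope. Sections 5 and 6 prove the two theorems, and Section 7 concludes. A graph-theoretic lemma is proved in the Appendix.

### Notation and terminology

The agents are $1,\dots,n$, and $\mathcal A(t)$ is the arc set at step $t\in\mathbb N=\{0,1,\dots\}$. Step $t$ leads from time $t$ to time $t+1$. If $(j,i)\in\mathcal A(t)$, then $i$ *listens to* its *neighbor* $j$.

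The sequence is *weakly connected* across an interval of steps if, in the union of its graphs over that interval, some agent has a directed path to every other agent. This is the terminology of [1]; such graphs are also called rooted. It is *strongly connected* if every agent has such paths. A set of agents is *closed* across an interval if no arc enters it from outside during that interval. Weak connectivity excludes two disjoint nonempty closed sets. Strong connectivity excludes every nonempty proper closed set.

Given $T:\mathbb N\to\{1,2,\dots\}$, a sequence is weakly or strongly *$T$-connected* if it is so connected across $[t,t+T(t))$ for every $t$. An *enlargement* of $\mathcal A$ is a sequence $\mathcal A'$ with $\mathcal A'(t)\supseteq\mathcal A(t)$ for all $t$. As in [1], a solution may start at any time.

## 2 Example

Let $n\ge3$, and let each agent replace its real state by the arithmetic mean of its own state and those of its neighbors. The following statements are special cases of Theorems 1 and 2.

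**Proposition 1 (growing intervals).** *Let $T(t)=\lceil c\log(t+2)\rceil$ with $c>0$. Weak $T$-connectivity guarantees consensus if and only if*
$$c\le \frac1{\log\,(n-1)!}.$$
*Strong $T$-connectivity guarantees consensus if and only if*
$$c\le\frac{2}{\log\big(\lfloor n/2\rfloor!\,\lceil n/2\rceil!\big)}.$$

In the next statement, $\sigma$ is the function described in the abstract. It is the case $r=2$ of Definition 2.

**Proposition 2 (extra arcs).** *If $\sigma(t)\le c\log t$ for all large $t$, with $c<1/\log n$, then consensus is reached on every enlargement. If $\sigma(t)\ge13n^2\log t$ for all large $t$, then it fails on some enlargement.*

### 2.1 Discussion of Propositions 1 and 2

1. In the counterexample of [1, Section 6.1], the intervals have length of order $\sqrt t$. For three agents the critical length is $\log_2t$ under weak connectivity and $2\log_2t$ under strong connectivity.
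2. Loss of consensus is the first of several transitions. Take six agents in the plane, strong connectivity and $T(t)=\lceil c\log_2(t+2)\rceil$. By Theorem 1, their limiting convex hull can have at least $2$, $3$, $4$ or $5$ vertices exactly when $c$ exceeds $1/\log_26$, $1$, $2$ or $5$, respectively.
3. Proposition 2 assumes nothing about the shape of the graphs. In particular it covers connected bidirectional sequences, which converge before enlargement by [1, Theorem 4].

## 3 Multi-agent dynamics

The states $x_i(t)$ lie in a Euclidean space $X$ of positive finite dimension. We consider the two models of [1].

A *linear rule* has the form
$$x_i(t+1)=\frac{x_i(t)+\sum_jw_{ji}(t)\,x_j(t)}{1+\sum_jw_{ji}(t)}.\tag{1}$$
The sums run over the neighbors of $i$ at step $t$, and the weights lie in an interval $[w_{\min},W]\subset(0,\infty)$. Every nonzero coefficient in (1) is at least
$$\alpha=\frac{\min\{1,w_{\min}\}}{1+(n-1)W}.$$

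A *general rule* is a system $x(t+1)=f(t,x(t))$, with $f$ continuous, that satisfies the next two assumptions. The *local states* of an agent are its own state and those of its neighbors.

**Assumption 1 (communication).** The value $f_i(t,x)$ depends on $x$ only through the local states of $i$ at step $t$.

**Assumption 2 (convexity).** For each arc set $\mathcal A$ and agent $i$ there is a continuous, compact-valued map $e_i(\mathcal A)$ such that $f_i(t,x)\in e_i(\mathcal A(t))(x)$. The set $e_i(\mathcal A)(x)$ lies in the relative interior of the convex hull of the local states of $i$.

Linear rules are general rules. Under any general rule, the states of a closed set remain in their own convex hull for as long as the set is closed.

## 4 The limit polytope

The sets $P(t)=\operatorname{conv}\{x_1(t),\dots,x_n(t)\}$ are nested. They form the set-valued Lyapunov function of [1]. Their intersection $P_\infty$ equals the convex hull of every limit configuration of the solution. It is therefore a polytope, and consensus means that it has one vertex. Related limit sets are studied in [11, 12].

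**Definition 1 (separation).** Given affine functions $\ell_1,\dots,\ell_r:X\to\mathbb R$, with $r\ge2$, put
$$m_v(t)=\min_i\ell_v(x_i(t)),\qquad m(t)=\sum_{v=1}^rm_v(t),\qquad S_v(t)=\{i:\ell_v(x_i(t))\le1\}.$$
The functions *separate* the solution at time $t$ if all $m_v(t)\le0$ and the sets $S_v(t)$ are pairwise disjoint.

Each $m_v$ is nondecreasing. If $S_v(s)$ is closed across $[s,t)$, then $S_v(s)\subseteq S_v(t)$.

**Lemma 1.**

1. *If $P_\infty$ has at least $r$ vertices, then some $r$ affine functions separate the solution at all large times.*
2. *Let $y_1,\dots,y_r$ be distinct unit vectors. There is $\delta_0>0$ with the following property. If a solution stays in the unit ball, and every $P(t)$ has a point within $\delta_0$ of each $y_v$, then $P_\infty$ has at least $r$ vertices.*

*Proof.* For item 1, choose $r$ vertices. Let $\ell_v$ vanish at the $v$th vertex and be positive on the rest of $P_\infty$. After multiplication by a large constant, the sets $P_\infty\cap\{\ell_v\le1\}$ are pairwise disjoint. By compactness the same holds with $P(t)$ in place of $P_\infty$ for large $t$. Also $m_v(t)\le0$, since $P(t)\supseteq P_\infty$.

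For item 2, compactness gives a point of $P_\infty$ within $\delta_0$ of $y_v$. A vertex $z$ maximizing $\langle\cdot,y_v\rangle$ thus satisfies $\langle z,y_v\rangle\ge1-\delta_0$, so $|z-y_v|^2\le2\delta_0$. These $r$ vertices are distinct when $\delta_0$ is small. ∎

From now on we assume $\dim X\ge2$ whenever $r\ge3$, so that the vectors $y_v$ exist.

## 5 Growing connectivity intervals

Let $n\ge3$. We treat two cases together:

- **(W)** weak connectivity, with $r=2$ and $p=1$;
- **(S)** strong connectivity, with $2\le r\le n-1$ and $p=r$.

In both cases define
$$\Lambda=\prod_{a=1}^{n-r}\big(1+\lceil a/p\rceil W\big)^{1/p}>1.\tag{2}$$

**Theorem 1 (growing intervals).** *Fix case (W) or (S), weight bounds $0<w_{\min}\le W$, and a nondecreasing $T$. If $r\ge3$, let $\dim X\ge2$. Every solution of (1), for every $T$-connected sequence and all weights in $[w_{\min},W]$, has a limit polytope with fewer than $r$ vertices if and only if*
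$$\sum_{t=0}^\infty\frac1{T(t)\,\Lambda^{T(t)}}=\infty.\tag{3}$$
*For $r=2$, condition (3) is thus necessary and sufficient for guaranteed consensus.*

Write $\nu_k$ for the number of times $t$ with $T(t)=k$. These times form an interval, and the series in (3) equals $\sum_k(\nu_k/k)\Lambda^{-k}$.

### 5.1 Contraction estimate

Following the agents that some information has not yet reached is a standard device; see [3]. To obtain the exact constant, we record how many such agents there are at each step.

Suppose that the solution is separated at time $s$. Put $C_v(s)=S_v(s)$, and let $C_v(t+1)$ consist of those members of $C_v(t)$ whose neighbors at step $t$ all belong to $C_v(t)$. We call these the *unreached sets started at $s$*. They decrease with $t$, and they stay constant exactly as long as they are closed.

**Lemma 2.** *If $C_v$ first becomes empty at time $u$, then*
$$m_v(u)-m_v(s)\ge\alpha^n\prod_{t=s}^{u-1}\frac1{1+|C_v(t)|W}.$$

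*Proof.* For $t\ge s$ put $z_i(t)=\ell_v(x_i(t))-m_v(s)\ge0$. These numbers also obey (1). Let $g(t)$ be their minimum over $i\notin C_v(t)$. Separation gives $g(s)\ge1$.

Let $i\notin C_v(t)$, and let $b$ be the total weight of its neighbors outside $C_v(t)$. Then
$$z_i(t+1)\ge\frac{1+b}{1+b+|C_v(t)|W}\,g(t)\ge\frac{g(t)}{1+|C_v(t)|W}.$$
An agent in $C_v(t)\setminus C_v(t+1)$ listens to someone outside $C_v(t)$, so it satisfies $z_i(t+1)\ge\alpha g(t)$. Such agents exist at no more than $n$ steps. Multiply the estimates and use $g(u)=m_v(u)-m_v(s)$. ∎

**Lemma 3.** *Suppose that the solution is separated throughout $[s_0,s_0+nk]$. Suppose also that every interval of $k$ steps starting in $[s_0,s_0+nk)$ is connected in the sense of the case considered. Then*
$$m(s_0+nk)-m(s_0)\ge c_0\Lambda^{-k},\qquad c_0=\frac{\alpha^n}{1+nW}.$$

*Proof.* Put $I=[s_0,s_0+k)$.

(Case W.) We first find $s\in I$ whose unreached sets satisfy $|C_1(s+1)|+|C_2(s+1)|\le n-1$. If $S_1(s_0)\cup S_2(s_0)$ omits an agent, take $s=s_0$. Otherwise let $s$ be the first step from $s_0$ on at which an arc enters one of these two sets. Weak connectivity gives $s\in I$. Until then both sets are closed, so disjointness gives $S_v(s)=S_v(s_0)$. One unreached set therefore loses a member at step $s$.

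While both unreached sets are nonempty, their total size takes each value at no more than $k$ times, by weak connectivity. Hence one of them is empty by time $s+1+(n-2)k$. Let $C_v$ be the first to become empty. Until then its size is at most the total size minus one. The product in Lemma 2 is therefore at least
$$\frac1{1+nW}\prod_{a=1}^{n-2}(1+aW)^{-k}=\frac{\Lambda^{-k}}{1+nW}.$$

(Case S.) Write $n=(q+1)r+\rho$ with $0\le\rho<r$. Then
$$\Lambda=(1+(q+1)W)^{\rho/r}\prod_{a=1}^q(1+aW).$$
Put $L=\lfloor\rho k/r\rfloor+1\le k$. We claim that for some $v$ and some starting time $s\in I$,
$$|C_v(s)|\le q+1\quad\text{and}\quad|C_v(s+L)|\le q.\tag{4}$$

Suppose not. Then $|S_v(s)|\ge q+1$ for all $v$ and all $s\in I$. Call $s$ *tight* for $v$ if equality holds. At a tight time, $S_v(s)$ is closed across $[s,s+L)$.

We show that each $v$ has at least $L$ non-tight times in $I$. This is clear if there are no tight times, or if two successive tight times differ by more than $L$. In the remaining case, successive tight times $s<s'$ satisfy $S_v(s)\subseteq S_v(s')$, and these sets are equal because they have the same size. One nonempty proper set is then closed across $[s_{\rm first},s_{\rm last}+L)$, where $s_{\rm first}$ and $s_{\rm last}$ are the extreme tight times. By strong connectivity this interval has at most $k-1$ steps. So there are at most $k-L$ tight times, as required.

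Disjointness now gives the contradiction
$$nk\ge\sum_{v=1}^r\sum_{s\in I}|S_v(s)|\ge r(q+1)k+rL>nk.$$
This proves (4).

The unreached set in (4) has size $q+1$ at no more than $L$ times. By strong connectivity it has each smaller positive size at no more than $k$ times. It is thus empty by time $s+L+qk\le s_0+nk$. Since $L\le\rho k/r+1$, the product in Lemma 2 is again at least $\Lambda^{-k}/(1+nW)$.

In both cases the lemma follows because every $m_v$ is nondecreasing. ∎

*Proof of Theorem 1.* (If.) Suppose that $P_\infty$ has at least $r$ vertices. By Lemma 1 the solution is eventually separated, with $m$ nondecreasing and at most zero. The interval on which $T=k$ contains $\lfloor\nu_k/(nk)\rfloor$ disjoint blocks of $nk$ steps. Apart from finitely many early blocks, each raises $m$ by at least $c_0\Lambda^{-k}$. Since $\sum_k\Lambda^{-k}<\infty$, condition (3) makes the total increase infinite. This is a contradiction. The converse is proved next.

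### 5.2 Counterexample

(Only if.) Assume that the series in (3) converges. Then $T(t)\to\infty$. All weights in the construction equal $W$.

Call $r$ of the agents *anchors* and the other $N=n-r$ agents *couriers*. We *serve* $p$ anchors, numbered modulo $p$. In case (W) the remaining anchor never listens.

Choose a large $t_0$, and use complete graphs at the steps $t\le t_0$. With $t_j=t_0$ for $j<0$, define
$$h_j=\lfloor T(t_{j-p})/p\rfloor,\qquad t_j=t_{j-1}+h_j\qquad(j\ge1).$$
The numbers $h_j$ are nondecreasing. *Stage $j$* consists of the $h_j$ steps in $(t_{j-1},t_j]$.

During stage $j$ the couriers occupy positions $1,\dots,N$ in a queue. The courier in position $a$ is attached to anchor $j+a$ modulo $p$. The graphs are as follows.

- At every step, the courier in position $a$ listens to its anchor and to the couriers in positions $a-p,a-2p,\dots$. These couriers have the same anchor. This gives $\lceil a/p\rceil$ neighbors.
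- At the last step, the courier in position $1$ also listens to all other agents, and its anchor listens to it. Anchors listen at no other steps.

After the stage, the first courier goes to position $N$ and the others advance by one position. Those that advance keep their anchors.

*Connectivity.* At step $t_j$, every agent has a path to the anchor being served. Every courier always listens to a served anchor. An interval containing $p$ consecutive steps $t_j$ is therefore strongly connected in case (S). In case (W) it is weakly connected, with paths from the unserved anchor. If $j\ge0$ and $t_j<t\le t_{j+1}$, then
$$t_{j+p}\le t_j+T(t_j)<t+T(t).$$
So the sequence is $T$-connected.

*Motion of the anchors.* Start the solution at time $t_0+1$. Place the anchors at the unit vectors $y_v$ of Lemma 1, and place each courier at its anchor. All distances remain at most $2$.

Put $\mu_a=1/(1+\lceil a/p\rceil W)$. Let $M$ be the lower triangular matrix with $M_{aa}=\mu_a$, with $M_{ab}=W\mu_a$ for $b=a-p,a-2p,\dots$, and with zeros elsewhere. Before the last step of a stage, the vector $d$ of distances from the couriers to their anchors satisfies $d(t+1)\le Md(t)$. At the last step the same bound holds in positions $a\ge2$, if distances are measured to the anchors' previous states.

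Since every $\mu_a<1$, we have $M^h\to0$. Take $t_0$ so large that all entries of $M^h$ are at most $\eta=1/(2N^2)$ whenever $h\ge h_1-1$.

Let $D_a(j)$ be the distance in position $a$ at the start of stage $j$. The anchor served in that stage moves by at most $\mu_1^{h_j-1}D_1(j)\le\eta D_1(j)$. Consequently
$$D_{a-1}(j+1)\le\mu_a^{h_j}D_a(j)+2\eta\sum_{b<a}D_b(j)\qquad(2\le a\le N).$$
Define $E_a(j)=(\mu_1\cdots\mu_a)^{h_j}D_a(j)$. The prefactor is nonincreasing in both $a$ and $j$, and $\mu_1\cdots\mu_N=\Lambda^{-p}$. Hence
$$E_{a-1}(j+1)\le E_a(j)+2\eta\sum_{b<a}E_b(j),\qquad E_N(j+1)\le2\Lambda^{-ph_j}.$$
For $\Psi_j=\sum_a aE_a(j)$ it follows that
$$\Psi_{j+1}\le\Psi_j-\tfrac12\sum_aE_a(j)+2N\Lambda^{-ph_j}.$$
We have $\Psi_1=0$, and the anchor served in stage $j$ moves by at most $(1+W)E_1(j)$. Summing, the total distance travelled by the anchors in the first $J$ stages is at most
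$$4N(1+W)\sum_{j=1}^J\Lambda^{-ph_j}.\tag{5}$$

It remains to bound this sum. Among the indices $j\ge0$ with $T(t_j)=k$, all but the first $p$ have $h_j=\lfloor k/p\rfloor\ge k/(2p)$, and their stages lie in the interval where $T=k$. So there are at most $p+2p\nu_k/k$ such indices. Since $ph_j\ge T(t_{j-p})-p$,
$$\sum_{j\ge1}\Lambda^{-ph_j}\le2p\Lambda^p\sum_{k\ge T(t_0)}\Big(1+\frac{\nu_k}{k}\Big)\Lambda^{-k}.$$
The right side tends to zero as $t_0\to\infty$. For large $t_0$, every anchor therefore stays within $\delta_0$ of its initial state. By Lemma 1, $P_\infty$ has at least $r$ vertices. ∎

### 5.3 Discussion of the counterexample

The middle agent in the example of [1] acts as a single courier. The queue lets each courier approach its anchor for many stages, although some anchor listens at the end of every stage. Factorial effects from nested neighborhoods are also known for random walks on fixed digraphs [10].

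The estimates determine the convergence time for constant $T\equiv k$. Let $H(k)$ be the least number of steps that always halves the diameter of a real solution of (1), over all $T$-connected sequences and all weights in $[w_{\min},W]$.

**Corollary 1 (convergence time).** *In case (W), and in case (S) with $r=2$,*
$$c\,k\Lambda^k\le H(k)\le C\,k\Lambda^k,$$
*where $c,C>0$ depend only on $n$, $w_{\min}$ and $W$.*

*Proof.* Normalize the initial hull to $[-1,4]$, and take $\ell_1(x)=x$ and $\ell_2(x)=3-x$. The diameter is $3-m$. If some $m_v$ becomes positive within $nk$ steps, the diameter has fallen by at least $1$. Otherwise Lemma 3 applies. Thus every $nk$ steps multiply the diameter by at most $1-c_0\Lambda^{-k}/5$, which gives the upper bound.

For large $k$, use the counterexample with anchors at $\pm1$ and $h_j=\lfloor k/p\rfloor$. By (5), halving the diameter takes at least a constant times $\Lambda^k$ stages. Decreasing $c$ covers the remaining values of $k$. ∎

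**Remark 1 (coefficient bounds).** One may instead allow all stochastic matrices with positive diagonal and nonzero entries at least a given $\alpha\le1/n$. Theorem 1 and Corollary 1 then hold with $\Lambda=\alpha^{-(n-r)/p}$. In Lemmas 2 and 3, replace each factor $1+aW$ by $1/\alpha$. In the counterexample, let a courier put coefficient $\alpha$ on itself and $1-\alpha$ on its anchor. At the last step of a stage, let the first courier and its anchor take arithmetic means. Then $M=\alpha I$, and the factor $1+W$ in (5) becomes $1/\alpha$.

## 6 Additional communication

We now fix an arbitrary graph sequence and ask what its enlargements can do.

**Definition 2 (sources).** For $s\le t$, define the set $K_i(s,t)$ of *sources* of agent $i$ backwards in time. Put $K_i(t,t)=\{i\}$. Let $K_i(s,t)$ consist of $K_i(s+1,t)$ and the neighbors of its members at step $s$.

The interval $[s,t]$ is *$r$-split* if some $r$ agents have pairwise disjoint source sets. Put
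$$\sigma_r(s)=\sup\{k:[s,s+k]\text{ is }r\text{-split}\},\qquad\sigma=\sigma_2.$$

Subintervals of an $r$-split interval are $r$-split. We use the convention $\varepsilon^\infty=0$.

**Theorem 2 (extra arcs).** *Fix a graph sequence and $2\le r\le n$. If $r\ge3$, let $\dim X\ge2$. Consider the statement that, on some enlargement, some rule has a solution whose limit polytope has at least $r$ vertices.*

1. *For general rules, the statement holds if and only if $\sigma_r(t)\to\infty$.*
2. *For linear rules, with a free choice of the weight interval, it holds if and only if $\sum_t\varepsilon^{\sigma_r(t)}<\infty$ for some $\varepsilon\in(0,1)$.*
3. *For unit weights, it implies that this series converges for every $\varepsilon<1/n$. It holds if the series converges for $\varepsilon=\exp(-1/(12n^2))$.*

*Proof.* (Only if, general rules.) We adapt the limit-set argument of [1, Theorem 4]. Suppose that $P_\infty$ has at least $r$ vertices and that $\sigma_r(s)<k$ for infinitely many $s$. Pass to a subsequence along which the enlarged graphs at steps $s,\dots,s+k-1$ are the same, and along which $x(s+u)\to z(u)$ for $0\le u\le k$. Each configuration $z(u)$ has hull $P_\infty$.

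By continuity of the maps $e_i$, the point $z_i(u+1)$ lies in the relative interior of the hull of the local states of $i$ in $z(u)$. If it is a vertex of $P_\infty$, all these local states must equal that vertex. Agents located at $r$ distinct vertices in $z(k)$ therefore have disjoint source sets. This remains true in the original sequence, contradicting $\sigma_r(s)<k$.

(Only if, linear rules.) By Lemma 1 the solution is separated from some time $t_*$ on. Let $s\ge t_*$ and $\sigma_r(s)=k<\infty$. Choose agents attaining $m_1,\dots,m_r$ at time $s+k+1$. They are distinct, so two of them have a common source $j$ at time $s$. For at least one of the two corresponding indices $v$, we have $j\notin S_v(s)$. The state $x_j(s)$ enters the state of that agent with coefficient at least $\alpha^{k+1}$. Hence
$$m(s+k+1)-m(s)\ge\alpha^{k+1}.$$
For fixed $k$, each step belongs to at most $k+1$ of these intervals. So at most $(k+1)\alpha^{-k-1}|m(t_*)|$ times $s\ge t_*$ have $\sigma_r(s)=k$. The series therefore converges for every $\varepsilon<\alpha$. For unit weights, $\alpha=1/n$.

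(If.) In all three items the hypothesis implies $\sigma_r(t)\to\infty$. We store $r$ different values in disjoint source sets, and use extra arcs to pass these values from one family of source sets to the next.

*Step 1: overlapping intervals.* Put
$$\tau(t)=\min\Big\{t,\ \min_s\big(\sigma_r(s)+|t-s|\big)\Big\}.$$
This function is $1$-Lipschitz, is at most $\sigma_r$, and tends to infinity. If $\sum_t\varepsilon^{\sigma_r(t)}$ converges, then so does $\sum_t\varepsilon^{\tau(t)}$, because
$$\varepsilon^{\tau(t)}\le\varepsilon^t+\sum_s\varepsilon^{\sigma_r(s)+|t-s|}.$$
Choose $t_0$ such that $\tau(t)\ge12n$ for all $t\ge t_0$, and put
$$t_{j+1}=t_j+\lfloor\tau(t_j)/3\rfloor,\qquad L_j=\lfloor\tau(t_j)/(12n)\rfloor.$$
The Lipschitz property gives $t_{j+2}-t_j\le\frac79\tau(t_j)$. Hence $[t_j,t_{j+2}]$ is $r$-split. Choose $r$ agents that witness this. Their source sets $K_i(s,t_{j+2})$, for $t_j\le s\le t_{j+2}$, form *family $j$*.

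The sets of a family are disjoint and nonempty, and they shrink as $s$ increases. So a family changes at fewer than $n$ steps. For $j\ge1$, the interval $[t_j,t_{j+1})$ contains $2n$ disjoint runs of $2L_j$ steps. During one of these runs, say $R_j$, neither family $j-1$ nor family $j$ changes. All their sets are then closed across $R_j$.

*Step 2: gathering.* Suppose that $q\in Q\subseteq U$, where $Q$ and $U$ are closed for $L$ steps. To *gather $U$ from $Q$*, add arcs from $q$ to all other members of $U$ during these steps. Both sets remain closed. In Step 4 we choose the rule so that a gathering reduces the diameter of the states of $U$ from at most $2$ to at most a number $\eta_L$.

Suppose that the states of $Q$ start within $\delta$ of a point $y$. Then $q$ stays within $\delta$ of $y$, and all states of $U$ end within $\delta+\eta_L$ of $y$. Gatherings of disjoint sets may be performed simultaneously.

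*Step 3: passing on the values.* Let $A_1,\dots,A_r$ and $B_1,\dots,B_r$ be the sets of families $j-1$ and $j$ during $R_j$. Apply Lemma 4 of the Appendix to the union graph of this run. After renumbering the $B_v$, it gives nonempty closed sets $A_v'\subseteq A_v$ and $B_v'\subseteq B_v$ such that the sets $A_v'\cup B_v'$ are pairwise disjoint.

During the first half of $R_j$, gather each $A_v'\cup B_v'$ from $A_v'$. During the second half, gather each $B_v$ from $B_v'$. If the states of $A_v$ were within $\delta$ of $y_v$, those of $B_v$ end within $\delta+2\eta_{L_j}$ of $y_v$. Add no arcs between the runs. There, the recursion defining the source sets preserves these distance bounds.

At time $t_0$, place the $v$th set of family $0$ at $y_v$, and place all remaining agents at $y_1$. By induction and Lemma 1, the limit polytope has at least $r$ vertices provided that
$$2\sum_{j\ge1}\eta_{L_j}\le\delta_0.\tag{6}$$

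*Step 4: choice of the rule.* For a linear rule, fix $\gamma\ge1$. During a gathering, give weight $\gamma$ to the arcs from $q$ into $U$, and weight $1/\gamma$ to the arcs into $q$. Give weight $1$ to all other arcs. Every member of $U$ then puts coefficient at least $\beta=\gamma/(\gamma+n-1)$ on $x_q$. We may therefore take $\eta_L=2(1-\beta)^L$.

Choose $\gamma$ such that $1-\beta\le\varepsilon^{12n}$. Then $\eta_{L_j}\le2(1-\beta)^{-1}\varepsilon^{\tau(t_j)}$, and (6) holds for large $t_0$. This proves item 2. For $\varepsilon=\exp(-1/(12n^2))$ the choice $\gamma=1$ is allowed, which proves item 3.

For item 1, note that each integer occurs only finitely often among the $L_j$. So we can choose positive numbers $\eta_L$ that satisfy (6), with $\eta_0=2$ and $\eta_{L+1}\le\eta_L/2$. Define $\psi(0)=0$ and $\psi(\eta_L)=\eta_{L+1}/2$. Interpolate linearly, and keep $\psi$ constant beyond $2$. This function is continuous and nondecreasing, and $0<\psi(D)\le D/4$ for $D>0$.

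Let $D_i$ be the diameter and $\bar x_i$ the mean of the local states of agent $i$. If $i$ takes part in a gathering, let $q$ be the distinguished agent of that gathering. Otherwise let $q=i$. Set
$$f_i(t,x)=x_q+\frac{\psi(D_i)}{D_i}\,(\bar x_i-x_q),\tag{7}$$
with $f_i(t,x)=x_i$ when $D_i=0$. This map is continuous. For $D_i>0$ it is a convex combination of all local states with positive coefficients. Assumptions 1 and 2 thus hold, with $e_i$ the finite set of points (7) as $q$ ranges over $i$ and its neighbors.

One step of a gathering takes a diameter $D$ to at most $2\psi(D)$. After $L$ steps the diameter is at most $\eta_L$, as required. ∎

Call a hypothesis on graph sequences *monotone* if it is preserved by enlargement. The hypothesis of [1, Theorem 3] is monotone. The case $r=2$ of Theorem 2 identifies the weakest monotone hypothesis that guarantees consensus.

**Corollary 2 (monotone hypotheses).** *A monotone hypothesis guarantees consensus for all general rules if and only if it implies $\liminf\sigma(t)<\infty$. It guarantees consensus for all linear rules if and only if it implies $\sum_t\varepsilon^{\sigma(t)}=\infty$ for every $\varepsilon\in(0,1)$.*

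*In particular, for $n\ge3$ and any unbounded nondecreasing $T$, weak $T$-connectivity does not guarantee consensus for general rules.*

*Proof.* Only the last statement needs an argument. Put $s_0=0$ and $s_{j+1}=s_j+T(s_j)$. Use the path $1\to2\to\dots\to n$ at the steps $s_j$, and no arcs at other steps. This sequence is weakly $T$-connected. Over an interval containing at most one step $s_j$, agents $1$ and $3$ have disjoint source sets. Hence $\sigma(t)\to\infty$. ∎

## 7 Conclusion

For linear averaging, the connectivity intervals of [1] may grow exactly as far as the series test (3) permits. The test depends on the largest weight and not on the smallest. For the whole nonlinear class, with at least three agents, no nondecreasing unbounded length is safe.

The loss of convergence through extra communication is a general phenomenon. It can be produced, for some rule, on every graph sequence that lacks infinitely many intervals of bounded length in which every two agents share a source.

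Theorem 1 does not give the thresholds for three or more limiting vertices under weak connectivity. For unit weights and a prescribed graph sequence, Theorem 2 leaves a gap between its two values of $\varepsilon$.

## Appendix: Graph-theoretic result

**Lemma 4.** *Let $A_1,\dots,A_r$ be pairwise disjoint nonempty closed sets of a finite directed graph, and let $B_1,\dots,B_r$ be another such family. After renumbering the $B_v$, there are nonempty closed sets $A_v'\subseteq A_v$ and $B_v'\subseteq B_v$ such that the sets $A_v'\cup B_v'$ are closed and pairwise disjoint.*

*Proof.* Unions and intersections of closed sets are closed. Two minimal nonempty closed sets are therefore equal or disjoint. Choose such a minimal set $A_v'$ in each $A_v$, and one $B_v'$ in each $B_v$.

Equality defines a partial matching between the two chosen families. Extend it to a bijection, and renumber the $B_v$ accordingly. For $u\ne v$, the sets $A_u'$ and $B_v'$ are now different, hence disjoint. The sets within each family are disjoint by hypothesis. ∎
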